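# Thompson Sampling without Posterior Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether Thompson sampling needs an accurate posterior at all. We replace the posterior draw by one call to an optimizer: add Gumbel noise to the log-prior of each of the $d$ coordinates of the parameter, temper the likelihood, and take the maximum a posteriori (MAP) estimate. For every model and every data sequence, these draws satisfy the basic inequality of Bayes' rule with the prior raised to the power $d$. Optimistic Thompson sampling with these draws has regret $\tilde O(d\sqrt{kT})$ in $k$-armed bandits with adversarial contexts and any Lipschitz or finite-precision model with $d$ parameters. The $\sqrt T$ rate extends to reinforcement learning and to adversarial rewards. In contrast, the same optimizer can need exponentially many calls to reach any nontrivial $\alpha$-divergence from the posterior, and randomizing only the data can leave the regret linear for exponentially many rounds.

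## 1 Introduction

Thompson sampling draws a model from the posterior and acts as if that model were true. In complex models the draw is the expensive step, and it is replaced by an approximation.

Phan, Abbasi-Yadkori and Domke (2019) measured the approximation by its $\alpha$-divergence from the posterior. They showed that a small constant error can cause linear regret, and that forced exploration restores sub-linear regret when $\alpha\le0$. They left open whether, when exact inference is unavailable, one should approximate the posterior or use an inference-free method such as the bootstrap.

Neither route has a general theory. Results on approximate inference assume a bounded divergence, or derive one from log-concavity. Results on ensembles and the bootstrap use structure such as independent arms, linearity or a kernel. We consider an arbitrary parametric model and assume only that it can be fitted under a factorized prior. We obtain the following results.

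- **Randomizing the prior substitutes for Bayes' rule.** Coordinate-wise perturb-and-MAP draws, suitably tempered, obey the inequality behind exponential-weights analyses of posterior sampling. The only change is that $\log(1/\text{prior mass})$ is multiplied by $d$ (Theorem 1). For this sampler the factor is tight up to logarithms (Theorem 5).

- **One MAP call per round gives $\sqrt T$ regret in general models.** This holds for contextual bandits with adversarial contexts and for reinforcement learning (Theorem 2, Corollaries 1 and 2). With $k+1$ expected calls it holds for adversarial rewards (Theorem 3), improving the $T^{2/3}$ rate of Syrgkanis et al. (2016) for policy classes with small separators.

- **Accurate inference and the bootstrap can both be exponentially worse.** A nontrivial divergence from the posterior can require $2^{\Omega(d)}$ MAP calls (Theorem 4). Methods that randomize only the data can have linear regret for $2^{\Omega(d)}$ rounds (Proposition 1, an adaptation of known oracle lower bounds).

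## 2 Background and Notations

### 2.1 The Decision Problem

In round $t$ the learner sees a context $x_t$, which may depend arbitrarily on the past. It chooses a decision $A_t$ and observes $Y_t\sim P_{\theta^*}(x_t,A_t)$, where $\theta^*\in\Theta$ is unknown. The law $P_\theta(x,a)$ has density $p_\theta(\cdot\mid x,a)$, and the mean reward is $m_\theta(x,a)\in[0,1]$. Let $a_\theta(x)$ be a best decision under $\theta$ and let $v_\theta(x)$ be its mean reward. Then
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\big[v_{\theta^*}(x_t)-m_{\theta^*}(x_t,A_t)\big].$$
The Bayesian regret is its average over a prior on $\theta^*$.

We write $H^2(P,P')=1-\int\sqrt{pp'}$ for the squared Hellinger distance. It satisfies $\mathrm{TV}^2\le2H^2$.

### 2.2 Parameters and Priors

The parameter set is any subset $\Theta\subseteq V_1\times\dots\times V_d$ with at least two points, where each $V_i$ is finite. An example is a neural network with $d$ weights stored in $b$ bits each. Real parameters are treated in Section 5.

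The prior is $\Pi_0(\theta)=\prod_i\pi_i(\theta_i)$, where $\pi_i$ is a positive probability vector on $V_i$. We do not renormalize it when $\Theta$ is a proper subset.

Let $\nu\ge1$ be the least number of coordinates in which two points of $\Theta$ differ, and put
$$\kappa=d/\nu,\qquad B(\theta)=\kappa\log\frac1{\Pi_0(\theta)}.$$
The main case is $\kappa=d$. For the network above with a uniform prior, $B(\theta)\le d^2b$.

### 2.3 Perturb-and-MAP Sampling

A *score* is a function $\ell:\Theta\to[0,\infty)$, such as the likelihood of one observation. A *MAP oracle* maximizes over $\Theta$ a weighted sum of log-scores plus the logarithm of a product prior of our choice.

Given scores $\ell_1,\dots,\ell_{t-1}$, draw fresh independent standard Gumbel variables $G_i(v)$, shifted to have mean zero, for $i\le d$ and $v\in V_i$. Set
$$\theta_t=\arg\max_{\theta\in\Theta}\Big\{\frac1\kappa\sum_{s<t}\log\ell_s(\theta)+\sum_{i=1}^d\big[\log\pi_i(\theta_i)+G_i(\theta_i)\big]\Big\}.\tag{1}$$
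Let $Q_t$ be the law of $\theta_t$ given the scores. The maximizer is almost surely unique as long as some parameter has all its scores positive.

This is the low-order perturb-and-MAP method of Papandreou and Yuille (2011), applied to a tempered likelihood. It costs one oracle call with a random product prior. For binary coordinates the noise is a random linear term. For $d=1$, $Q_t$ is the exact posterior, but then one noise variable is needed for every point of $\Theta$.

### 2.4 Problem Statement

Given a MAP oracle for an arbitrary model with $d$ parameters, can a learner achieve regret $\mathrm{poly}(d)\sqrt T$? Must it approximate the posterior to do so?

## 3 Motivating Example

The usual way to explore with an optimizer is to alter the data: resample it, add noise to the rewards, or insert pseudo-observations. Call a learner *data-randomized* if it accesses the model through two kinds of queries. It may evaluate any parameter on a context seen so far. It may also ask a solver to maximize any function of a parameter's predictions on those contexts. It chooses its actions freely, so forced exploration is allowed.

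**Example.** There are two arms and $\Theta=\{0,1\}^d$. A few hidden parameters fit all past data. In each round the solver can exhibit two of them, and they disagree about the better arm. All the remaining ones know the better arm. The solver never exhibits them, because each ties with one of the first two.

**Proposition 1 (Data Randomization).** *Let $T+2\le2^{d-1}$. For every data-randomized learner making at most $q$ queries, there are a two-armed model on $\{0,1\}^d$ with deterministic rewards, an exact solver and a context sequence such that*
$$\mathrm{Regret}(T)\ge T\big(\tfrac12-2qT2^{-d}\big).$$

This is the obstruction found by Hazan and Koren (2016). A posterior avoids it by counting the parameters that fit. We show next that a random prior avoids it without counting. On the same models, Theorem 2 gives regret at most $4d\sqrt T$.

## 4 A Substitute for Bayes' Rule

Exact posteriors satisfy the identity $\prod_t\mathbb E_{\Pi_t}\ell_t=\sum_\theta\Pi_0(\theta)\prod_t\ell_t(\theta)$. Regret analyses typically use only the resulting lower bound on the left side. Our main theorem gives such a bound for the draws (1).

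**Theorem 1 (Prediction Inequality).** *Let $\ell_1,\dots,\ell_T$ be any scores whose product is not identically zero. Then*
$$\prod_{t=1}^T\mathbb E_{Q_t}\ell_t\ \ge\ \Big(\sum_{\theta\in\Theta}\Pi_0(\theta)\prod_{t=1}^T\ell_t(\theta)^{1/\kappa}\Big)^{\kappa}.$$
*In particular, for every $\theta\in\Theta$,*
$$\sum_{t=1}^T\log\mathbb E_{Q_t}\ell_t\ \ge\ \sum_{t=1}^T\log\ell_t(\theta)-B(\theta).\tag{2}$$
*If the $\pi_i$ are uniform, (2) also holds with $B(\theta)$ replaced by $\kappa\,\mathbb E\max_{\theta'\in\Theta}\sum_iG_i(\theta'_i)$.*

The scores need not be smooth, log-concave or bounded away from zero. The inequality holds for each sequence of scores, so they may be chosen adaptively.

The proof studies the expected optimal value in (1) as a function of the objective. Its gradient is $Q_t$. If we freeze the noise on all coordinates but one, the remaining coordinate is drawn from an exact softmax distribution. Every jump of the maximizer changes at least $\nu$ coordinates. These two facts bound the curvature by $\kappa$ times the variance under $Q_t$, and integrating this bound gives the theorem.

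**Prediction.** With likelihoods as scores, (2) says that the predictive law $\mathbb E_{\theta\sim Q_t}p_\theta$ has log-loss regret at most $B(\theta)$, for every horizon. One oracle call produces a sample from this law.

**Variational inference.** Let $\Theta$ index a variational family $\{q_\theta\}$. Apply (2) to the scores $\exp(\mathbb E_{q_\theta}\log\text{likelihood}_t)$, preceded by the score $\exp(-\mathrm{KL}(q_\theta,\text{prior}))\le1$. Then (1) maximizes a randomly perturbed evidence lower bound (ELBO). By Jensen's inequality, the cumulative log predictive density is at least $\mathrm{ELBO}(\theta)-B(\theta)$ for every $\theta$. No member of the family has to be close to the posterior.

## 5 Regret Analysis When the Model Is Correct

Even exact Thompson sampling can have poor frequentist regret in nonlinear models. Zhang (2022) repaired this with a small bonus for parameters that promise a high reward, and we use the same bonus. In round $t$ the algorithm:

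1. draws $\theta_t$ from (1);
2. plays $A_t=a_{\theta_t}(x_t)$ and observes $Y_t$;
3. records the score $\ell_t(\theta)=e^{\lambda v_\theta(x_t)}\sqrt{p_\theta(Y_t\mid x_t,A_t)}$.

The difficulty of exploration is measured by a decoupling coefficient, as in Zhang (2022) and Agarwal and Zhang (2022).

**Assumption 1.** *There is $D\ge2$ such that for every context $x$ and every distribution $Q$ on $\Theta$, with $\theta,\theta'$ drawn independently from $Q$,*
$$\mathbb E\big[v_\theta(x)-m_{\theta^*}(x,a_\theta(x))\big]\le\sqrt{D\;\mathbb E\,H^2\big(P_\theta(x,a_{\theta'}(x)),P_{\theta^*}(x,a_{\theta'}(x))\big)}.$$

**Theorem 2 (Frequentist Regret).** *Under Assumption 1, for $0<\lambda\le1/2$,*
$$\mathrm{Regret}(T)\le B(\theta^*)/\lambda+\lambda DT.$$
*If $B\ge B(\theta^*)$ and $\lambda=\min\{1/2,\sqrt{B/(DT)}\}$, then $\mathrm{Regret}(T)\le2\sqrt{DBT}$.*

In the following cases Assumption 1 holds however the model depends on $\theta$.

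**Corollary 1 (Bandits and Reinforcement Learning).** *Let rewards lie in $[0,1]$. Theorem 2 applies with:*

1. *$D=2k$, for contextual bandits with $k$ arms;*
2. *$D=2r$, for any number of arms, if $m_\theta(x,a)=\langle w_\theta(x),\psi(x,a)\rangle$ with vectors in $\mathbb R^r$;*
3. *$D=8n^2C$, for episodic Markov decision processes with $n$ steps, countably many states and $k$ actions.*

*In case 3, the context is the initial state, a decision is a policy, the observation is the trajectory, and the reward is the total reward of the trajectory. Here $C=\sup_{x,h}\sum_z\sup_a\mu_h^{x,a}(z)$, where $\mu_h^{x,a}$ is the true law of the state–action pair at step $h$ under policy $a$. If the true transition matrices have rank at most $r$, then $C\le rk$.*

The quantity $C$ is the coverability coefficient of Xie et al. (2023).

**Corollary 2 (Bayesian Regret).** *Let $\Theta$ be the full product, let $\theta^*\sim\Pi_0$, and let Assumption 1 hold for every $\theta^*$. Tuned with $B=d\,\mathrm{Ent}(\Pi_0)$, where $\mathrm{Ent}$ is Shannon entropy, the algorithm has Bayesian regret at most $2\sqrt{dDT\,\mathrm{Ent}(\Pi_0)}$.*

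**Real parameters.** Let $\theta^*\in[0,1]^d$. Suppose that $m_\theta$, and $P_\theta$ in total variation, are $\Lambda$-Lipschitz for the sup norm. Run the algorithm with a uniform prior on a grid of mesh at most $1/(\Lambda T^2)$. The runs under $\theta^*$ and under its nearest grid point can be coupled to agree with probability at least $1-1/T$. Hence
$$\mathrm{Regret}(T)\le2d\sqrt{DT\log(\Lambda T^2+2)}+3.$$

Treating all of $\theta$ as one coordinate recovers the bound for exact optimistic posterior sampling. Replacing inference by optimization therefore costs a factor of at most $\sqrt d$ in the bound. For linear bandits we get $\tilde O(d^{3/2}\sqrt T)$, the rate of linear Thompson sampling (Agrawal and Goyal, 2013) and linear ensemble sampling (Janz et al., 2026).

The oracle may be slightly inexact. By Lemma 1, a solver with additive error $\zeta$ in (1) returns the exact maximizer with probability at least $1-d\zeta$. An error $\zeta=1/(dT^2)$ thus adds at most $1$ to the regret.

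## 6 Regret Analysis When Rewards Are Adversarial

Theorem 1 does not need a correct model. Let $\theta$ index policies $a_\theta$ with values in $\{1,\dots,k\}$. In each round an adversary who sees the past chooses a context $x_t$ and costs $c_t\in[0,1]^k$. The learner observes $x_t$ and the cost of the arm it plays.

The algorithm plays $A_t=a_{\theta_t}(x_t)$. It then makes fresh draws from $Q_t$ until one of them also selects $A_t$. If this takes $N_t$ draws, it records
$$\ell_t(\theta)=\exp\big(-\eta\,c_t(A_t)\,N_t\,\mathbf 1\{a_\theta(x_t)=A_t\}\big).$$
This is the Exp4 update (Auer et al., 2002) with the geometric resampling of Neu and Bartók (2013).

**Theorem 3 (Adversarial Regret).** *Let $\eta=\sqrt{B/(kT)}$. The algorithm makes at most $k+1$ oracle calls per round in expectation. For every $\theta$ with $B(\theta)\le B$,*
$$\mathbb E\sum_{t=1}^T\big[c_t(A_t)-c_t(a_\theta(x_t))\big]\le2\sqrt{kBT}.$$

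**Application.** A *separator* for a class of $N$ policies is a known list of contexts $z_1,\dots,z_d$ such that any two policies differ on at least one of them. Identify each policy with its actions on this list, and use uniform $\pi_i$. Then (1) is an ordinary cost-sensitive classification problem with $d$ extra examples.

In this setting Syrgkanis et al. (2016) obtain regret of order $T^{2/3}$. Theorem 3 gives $2d\sqrt{kT\log k}$. The last statement of Theorem 1 improves this to $\tilde O\big(d^{3/4}(\log N)^{1/4}\sqrt{kT}\big)$ (Appendix C).

## 7 Lower Bounds

### 7.1 Inference Is Harder Than Exploration

One might suspect that (1) works because $Q_t$ is close to some tempered posterior. In general, no efficient use of the oracle comes close. Take a uniform prior on $\{0,1\}^d$ and a likelihood $\mathbf 1_S$. The posterior $\Pi$ is then uniform on $S$ at every temperature.

**Theorem 4 (Inference Error).** *There is $c>0$ such that the following holds for all large $d$. Suppose an algorithm makes at most $2^{cd}$ queries. Each query evaluates $\mathbf 1_S$ at a point, or maximizes $\beta\mathbf 1_S(\theta)+\langle\sigma,\theta\rangle$ for chosen $\sigma\in\mathbb R^d$ and $\beta\in[-\infty,\infty]$, with infinite $\beta$ read as a constraint. Then for some $S$ and some exact oracle, the law $Q$ of its output satisfies*
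$$\mathrm{TV}(Q,\Pi)\ge1-2^{-cd}.$$

Both KL divergences are then $\Omega(d)$, and every $\alpha$-divergence tends to its largest possible value. So the bounded-error condition of Phan et al. can be exponentially expensive to meet with an oracle for which one call per round already gives $\sqrt T$ regret.

### 7.2 The Factor $d$

**Theorem 5 (Tightness).** *Let $\Theta=\{0,1\}^d$ with the uniform prior, and let $d$ be large. There are scores with values in $\{0,1\}$, all equal to $1$ at one parameter, such that*
$$\sum_t\log\mathbb E_{Q_t}\ell_t\le-c\,d^2/\log^3d$$
*for a universal $c>0$. This remains true if $1/\kappa$ in (1) is replaced by any positive number.*

On these scores Theorem 1 gives the lower bound $-d^2\log2$, while exact Bayes achieves at least $-d\log2$.

## 8 Related Work

Following Phan et al. (2019), Mazumdar et al. (2020) analyzed Langevin sampling under log-concavity. Huang et al. (2023, 2024) obtained regret bounds for Bernoulli and linear bandits when two $\alpha$-divergences are bounded. We assume no bound on any divergence.

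Exploration by randomized fitting includes ensemble sampling (Lu and Van Roy, 2017), randomized prior functions (Osband et al., 2018) and the bootstrap (Kveton et al., 2019). Janz et al. (2026) give a sharp analysis of linear ensembles and ask about nonlinear models. Oliveira (2026) treats nonlinear models through an associated kernel. Jaiswal et al. (2026) relate tempering to variance inflation in linear models. Our algorithm draws a new prior each round and does not keep a fixed ensemble.

Technically, the closest work is on follow-the-perturbed-leader (Kalai and Vempala, 2005). Syrgkanis et al. (2016), Dudík et al. (2017) and Wang et al. (2022) share a few noise variables among many experts, and obtain $\sqrt T$ or small-loss bounds under full information. Abernethy et al. (2015) control curvature by the sampling probabilities, using independent noise for every arm. Theorem 1 obtains that kind of control with shared noise, in a form that handles unbounded log-loss. Its proof ends with the partition function bound of Hazan and Jaakkola (2012).

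Suggala and Netrapalli (2020) obtain $\sqrt T$ full-information regret for nonconvex Lipschitz losses. Their oracle is weaker than ours, since it needs only a linear perturbation of real parameters. Through the reduction of Foster and Rakhlin (2020), a $\sqrt T$ regression bound leads to $T^{3/4}$ bandit regret. Recent oracle-based $\sqrt T$ bounds cover linear bandits (Wei, 2026) and i.i.d. contexts (Banihashem and Hajiaghayi, 2026). We know of no earlier such bound for general nonlinear models with adversarial contexts.

Sampling does reduce to optimization when the oracle also accepts random parity constraints (Ermon et al., 2013). Such constraints couple all the coordinates. Theorem 4 shows that product priors give no such reduction.

## 9 Conclusion

Thompson sampling with an optimism bonus does not need an approximation of the posterior. Fitting the model under a random product prior gives $\sqrt T$ regret with no convexity assumption. This answers the question of Phan et al. in the oracle setting: an inference-free method suffices in general, provided that it randomizes the prior.

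The guarantees count calls to a global optimizer, which can itself be computationally hard. Theorem 5 concerns only the sampler (1). We do not know whether another use of the same oracle can remove the factor $d$.

## References

- Abernethy, J., Lee, C., Tewari, A. Fighting bandits with a new kind of smoothness. NeurIPS, 2015.
- Agarwal, A., Zhang, T. Model-based RL with optimistic posterior sampling: structural conditions and sample complexity. NeurIPS, 2022.
- Agrawal, S., Goyal, N. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.
- Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- Banihashem, K., Hajiaghayi, M. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.
- Barvinok, A., Samorodnitsky, A. The distance approach to approximate combinatorial counting. GAFA, 2001.
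- Dudík, M., Haghtalab, N., Luo, H., Schapire, R., Syrgkanis, V., Vaughan, J. W. Oracle-efficient online learning and auction design. FOCS, 2017.
- Ermon, S., Gomes, C., Sabharwal, A., Selman, B. Embed and project: discrete sampling with universal hashing. NeurIPS, 2013.
- Foster, D., Rakhlin, A. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- Hazan, E., Koren, T. The computational power of optimization in online learning. STOC, 2016.
- Hazan, T., Jaakkola, T. On the partition function and random maximum a-posteriori perturbations. ICML, 2012.
- Huang, Z., Lam, H., Meisami, A., Zhang, H. Optimal regret is achievable with bounded approximate inference error. NeurIPS, 2023.
- Huang, Z., Lam, H., Zhang, H. Bayesian bandit algorithms with approximate inference in stochastic linear bandits. arXiv:2406.14071, 2024.
- Jaiswal, P., Pati, D., Bhattacharya, A., Mallick, B. Posterior tempering explains variance inflation in linear and generalized linear Thompson sampling. arXiv:2609.01999, 2026.
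- Janz, D., Akhavan, A., Szepesvári, C. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.
- Kalai, A., Vempala, S. Efficient algorithms for online decision problems. JCSS, 2005.
- Kveton, B., Szepesvári, C., Vaswani, S., Wen, Z., Lattimore, T., Ghavamzadeh, M. Garbage in, reward out. ICML, 2019.
- Lu, X., Van Roy, B. Ensemble sampling. NeurIPS, 2017.
- Lueker, G. On the average difference between the solutions to linear and integer knapsack problems. Applied Probability–Computer Science: The Interface, 1982.
- Mazumdar, E., Pacchiano, A., Ma, Y., Bartlett, P., Jordan, M. On Thompson sampling with Langevin algorithms. arXiv:2002.10002, 2020.
- Neu, G., Bartók, G. An efficient algorithm for learning with semi-bandit feedback. ALT, 2013.
- Oliveira, R. Kernel-based guarantees for nonlinear parametric models in Bayesian optimization. arXiv:2605.13160, 2026.
- Osband, I., Aslanides, J., Cassirer, A. Randomized prior functions for deep reinforcement learning. NeurIPS, 2018.
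- Papandreou, G., Yuille, A. Perturb-and-MAP random fields. ICCV, 2011.
- Phan, M., Abbasi-Yadkori, Y., Domke, J. Thompson sampling with approximate inference. NeurIPS, 2019.
- Suggala, A., Netrapalli, P. Online non-convex learning: following the perturbed leader is optimal. ALT, 2020.
- Syrgkanis, V., Krishnamurthy, A., Schapire, R. Efficient algorithms for adversarial contextual learning. ICML, 2016.
- Wang, G., Hu, Z., Muthukumar, V., Abernethy, J. Adaptive oracle-efficient online learning. NeurIPS, 2022.
- Wei, C.-Y. Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818, 2026.
- Xie, T., Foster, D., Bai, Y., Jiang, N., Kakade, S. The role of coverage in online reinforcement learning. ICLR, 2023.
- Zhang, T. Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci., 2022.

## A Proof of Theorem 1

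Write $G(\theta)=\sum_iG_i(\theta_i)$. For $L:\Theta\to[-\infty,\infty)$, not identically $-\infty$, let
$$\Phi(L)=\mathbb E\max_{\theta\in\Theta}\,[L(\theta)+G(\theta)].$$
Let $\theta_L$ be the maximizer and $Q_L$ its law. In Lemmas 1 and 2 all functions are restricted to the set $S$ where $L$ is finite, and $\|\cdot\|$ is the sup norm on $S$.

We use the Gumbel-max identities. For numbers $M_v$, the maximizer of $M_v+G_i(v)$ has law proportional to $e^{M_v}$, and the expected maximum is $\log\sum_ve^{M_v}$.

The proof has three steps:

- Lemma 1 shows that the maximizer is stable.
- Lemma 2 bounds the curvature of $\Phi$ by a variance.
- Lemma 3 integrates this bound over one update.

**Lemma 1.** *Let $G_{-i}$ denote the noise on all coordinates other than $i$. Given $G_{-i}$, the probability that some point within $\zeta$ of the maximum of $L+G$ differs from $\theta_L$ in coordinate $i$ is at most $\zeta$. Consequently, for $L,L'\in\mathbb R^S$,*
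$$\mathbb P\big((\theta_L)_i\ne(\theta_{L'})_i\mid G_{-i}\big)\le2\|L-L'\|.\tag{3}$$
*The map $L\mapsto Q_L$ is Lipschitz, and it is the gradient of $\Phi$.*

**Lemma 2.** *For every $u\in\mathbb R^S$,*
$$\limsup_{h\downarrow0}\frac{\mathbb E_{Q_{L+hu}}u-\mathbb E_{Q_L}u}{h}\le\kappa\,\mathrm{Var}_{Q_L}(u).$$

**Lemma 3.** *For every score $\ell$ that does not vanish identically on $S$,*
$$\kappa\Phi\big(L+\tfrac1\kappa\log\ell\big)-\kappa\Phi(L)\le\log\mathbb E_{Q_L}\ell.$$

### A.1 Proof of Lemma 1

Fix $i$ and $G_{-i}$. For each value $v$ taken by coordinate $i$ on $S$, let
$$M_v=\max_{\theta\in S:\,\theta_i=v}\Big[L(\theta)+\sum_{j\ne i}G_j(\theta_j)\Big].$$
Almost surely this maximum has a unique maximizer $\theta^v$, because any two competitors differ in some coordinate $j\neq i$. Then $\theta_L=\theta^v$ for the $v$ maximizing $M_v+G_i(v)$. This $v$ has conditional law $p_v\propto e^{M_v}$.

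The probability that $v$ beats every other value by more than $\zeta$ is
$$\frac{e^{M_v-\zeta}}{e^{M_v-\zeta}+\sum_{v'\ne v}e^{M_{v'}}}\ge e^{-\zeta}p_v.$$
Summing over $v$, the winner leads by at most $\zeta$ with probability at most $1-e^{-\zeta}\le\zeta$. This is the first claim.

The point $\theta_{L'}$ is within $2\|L-L'\|$ of the maximum of $L+G$, which gives (3). A union bound over $i$ shows that $Q_L$ is Lipschitz. Finally, optimality of $\theta_L$ and $\theta_{L'}$ gives
$$\mathbb E_{Q_L}[L'-L]\le\Phi(L')-\Phi(L)\le\mathbb E_{Q_{L'}}[L'-L].$$
Hence $\nabla\Phi(L)=Q_L$. ∎

### A.2 Proof of Lemma 2

Let $\theta=\theta_L$ and $\theta'=\theta_{L+hu}$, computed with the same noise. Adding their two optimality inequalities gives $u(\theta')\ge u(\theta)$. If the two points differ, they differ in at least $\nu$ coordinates. Therefore
$$u(\theta')-u(\theta)\le\frac1\nu\sum_{i=1}^dZ_i,\qquad Z_i=\big(u(\theta')-u(\theta)\big)\mathbf 1\{\theta'_i\ne\theta_i\}.\tag{4}$$

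Fix $i$ and $G_{-i}$, and use the notation of A.1. For all $h$ below a positive threshold depending on $G_{-i}$, replacing $L$ by $L+hu$ changes none of the points $\theta^v$. For such $h$, the equality $\theta'_i=\theta_i$ forces $\theta'=\theta$, so $Z_i=u(\theta')-u(\theta)$. Thus
$$\mathbb E[Z_i\mid G_{-i}]=\sum_v\big(p_v(h)-p_v\big)u(\theta^v),\qquad p_v(h)\propto p_ve^{hu(\theta^v)}.$$
Dividing by $h$ and letting $h\downarrow0$ gives the limit $\mathrm{Var}(u(\theta)\mid G_{-i})$.

By (3), $0\le\mathbb E[Z_i\mid G_{-i}]/h\le4\|u\|^2$ for every $h>0$. Dominated convergence and the law of total variance give
$$\lim_{h\downarrow0}\frac{\mathbb EZ_i}h=\mathbb E\,\mathrm{Var}(u(\theta)\mid G_{-i})\le\mathrm{Var}_{Q_L}(u).$$
Substitute this into (4) and use $\kappa=d/\nu$. ∎

### A.3 Proof of Lemma 3

Since $\Phi$ is monotone, it suffices to prove the claim for $\ell+\varepsilon$ and let $\varepsilon\downarrow0$. So assume $\ell>0$. For $s\in[0,1]$ define
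$$L_s=L+\tfrac1\kappa\log\big(1+s(\ell-1)\big),\qquad u_s=\frac{\ell-1}{1+s(\ell-1)}.$$
Then $\partial_sL_s=u_s/\kappa$ and $\partial_su_s=-u_s^2$.

Let $F(s)=e^{\kappa\Phi(L_s)}$ and $g(s)=\mathbb E_{Q_{L_s}}u_s$. By Lemma 1, $g$ is continuous and $F'=gF$.

We have $L_{s+h}=L_s+(h/\kappa)u_s+O(h^2)$. By Lemma 1 the last term changes the law of the maximizer by $O(h^2)$. Lemma 2 therefore bounds the upper right Dini derivative of $g$:
$$D^+g(s)\le\mathrm{Var}_{Q_{L_s}}(u_s)-\mathbb E_{Q_{L_s}}u_s^2=-g(s)^2.$$
Hence $D^+F'=(D^+g+g^2)F\le0$. A continuous function with nonpositive upper right Dini derivative is nonincreasing, so $F$ is concave. It follows that
$$F(1)\le F(0)+F'(0)=F(0)\big(1+g(0)\big)=F(0)\,\mathbb E_{Q_L}\ell.\qquad∎$$

### A.4 Completing the Proof

Let $L^{(t)}=\log\Pi_0+\kappa^{-1}\sum_{s\le t}\log\ell_s$, so that $Q_t=Q_{L^{(t-1)}}$. Summing Lemma 3 gives
$$\sum_{t=1}^T\log\mathbb E_{Q_t}\ell_t\ge\kappa\Phi(L^{(T)})-\kappa\Phi(L^{(0)}).\tag{5}$$
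Enlarging $\Theta$ to the full product shows that $\Phi(L^{(0)})\le\sum_i\log\sum_v\pi_i(v)=0$.

Next, $\Phi(L)\ge\log\sum_\theta e^{L(\theta)}$ (Hazan and Jaakkola, 2012). To see this, take $i=1$ in A.1. Jensen's inequality over $G_{-1}$ gives
$$\Phi(L)\ge\mathbb E\max_v[\mathbb EM_v+G_1(v)]=\log\sum_ve^{\mathbb EM_v},$$
and induction on the number of coordinates bounds each $\mathbb EM_v$.

Inserting these two bounds into (5) proves the first statement. Keeping one term of the sum gives (2). For uniform $\pi_i$, use instead the identity $\Phi(L^{(0)})=\log\Pi_0(\theta)+\mathbb E\max_\Theta G$. ∎

## B Proof of Theorem 2 and Corollaries 1 and 2

Given Theorem 1, the argument follows Zhang (2022) and Agarwal and Zhang (2022).

### B.1 Proof of Theorem 2

Condition on the past and on $x_t$, and let $\theta,\theta'$ be independent draws from $Q_t$. Put
$$\Delta=v_\theta(x_t)-v_{\theta^*}(x_t),\qquad \mathcal H=H^2\big(P_\theta(x_t,a_{\theta'}(x_t)),P_{\theta^*}(x_t,a_{\theta'}(x_t))\big).$$
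Let $\delta_t$ and $h_t$ be their conditional means.

Almost surely $\ell_t(\theta^*)>0$. Let $R_t=\mathbb E_{Q_t}\ell_t/\ell_t(\theta^*)$. The decision $A_t$ has the law of $a_{\theta'}(x_t)$. Averaging over $A_t$ and $Y_t$, the conditional mean of $R_t$ is
$$\mathbb E\big[e^{\lambda\Delta}(1-\mathcal H)\big]\le1+\lambda\delta_t+\lambda^2-h_t/2.$$
Here we used $1/2\le e^z\le1+z+z^2$ for $|z|\le1/2$.

By (2), $\sum_t(R_t-1)\ge\sum_t\log R_t\ge-B(\theta^*)$. Taking expectations,
$$\mathbb E\sum_t\Big(\frac{h_t}{2\lambda}-\delta_t\Big)\le\frac{B(\theta^*)}\lambda+\lambda T.\tag{6}$$
By Assumption 1, the conditional regret in round $t$ is at most
$$-\delta_t+\sqrt{Dh_t}\le-\delta_t+\frac{h_t}{2\lambda}+\frac{\lambda D}2.$$
Sum over $t$, apply (6), and use $1+D/2\le D$. This proves the first bound.

The second bound follows by substitution when $\sqrt{B/(DT)}\le1/2$. Otherwise it exceeds $T$ and holds trivially. ∎

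### B.2 Proof of Corollary 1

Fix $x$ and omit it from the notation.

**Cases 1 and 2.** Case 1 is case 2 with standard basis vectors as features. Let $\Sigma=\mathbb E\,\psi(a_\theta)\psi(a_\theta)^\top$, with pseudo-inverse $\Sigma^+$. The vector $\psi(a_\theta)$ lies in the range of $\Sigma$ almost surely, and $\mathbb E\|\psi(a_\theta)\|_{\Sigma^+}^2\le r$. By Cauchy–Schwarz,
$$\mathbb E\langle w_\theta-w_{\theta^*},\psi(a_\theta)\rangle\le\sqrt{r\,\mathbb E\|w_\theta-w_{\theta^*}\|_\Sigma^2}=\sqrt{r\,\mathbb E\big(m_\theta(a_{\theta'})-m_{\theta^*}(a_{\theta'})\big)^2}.$$
The squared difference of means is at most $\mathrm{TV}^2\le2H^2$.

**Case 3.** Let $K_{\theta,h}(z)$ be the law of the reward and next state after the pair $z$ at step $h$. Put $e_{\theta,h}(z)=\mathrm{TV}(K_{\theta,h}(z),K_{\theta^*,h}(z))$. Coupling the two processes until they first differ gives
$$m_\theta(a)-m_{\theta^*}(a)\le\sum_{h,z}\mu_h^a(z)\,e_{\theta,h}(z).$$
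Let $\bar\mu_h=\mathbb E\mu_h^{a_\theta}$. By Cauchy–Schwarz, the left side of Assumption 1 is at most
$$\Big(\sum_{h,z}\frac{\mathbb E\,\mu_h^{a_\theta}(z)^2}{\bar\mu_h(z)}\Big)^{1/2}\Big(\mathbb E\sum_{h,z}\mu_h^{a_{\theta'}}(z)\,e_{\theta,h}(z)^2\Big)^{1/2},$$
where terms with $\bar\mu_h(z)=0$ are omitted. The first sum is at most $\sum_{h,z}\sup_a\mu_h^a(z)\le nC$.

For the second sum, fix $a$, $h$ and $\theta$. Let $\mu$ and $\tilde\mu$ be the laws of the step-$h$ pair under $\theta^*$ and $\theta$. The triangle inequality and data processing give
$$H(\mu\otimes K_{\theta,h},\mu\otimes K_{\theta^*,h})\le H(\mu,\tilde\mu)+H(\tilde\mu\otimes K_{\theta,h},\mu\otimes K_{\theta^*,h})\le2H(P_\theta(a),P_{\theta^*}(a)).$$
So $\sum_z\mu(z)e_{\theta,h}(z)^2\le8H^2(P_\theta(a),P_{\theta^*}(a))$. Summing over $h$ gives $D=8n^2C$.

If the transition matrices have rank at most $r$, the reachable state distributions at each step span at most $r$ dimensions. Among them choose a basis with nearly maximal absolute determinant. By Cramer's rule, every reachable distribution is a combination of this basis with coefficients at most $1+\varepsilon$ in absolute value. Hence $C\le(1+\varepsilon)rk$ for every $\varepsilon>0$. ∎

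### B.3 Proof of Corollary 2

Average the first bound of Theorem 2 over $\theta^*$, using $\mathbb EB(\theta^*)=d\,\mathrm{Ent}(\Pi_0)$. Then substitute $\lambda$ as in B.1. ∎

## C Proof of Theorem 3

Condition on the past, $x_t$ and $c_t$. Let $q_t(a)$ be the probability that $A_t=a$, and put $\hat c_t(a)=c_t(a)N_t\mathbf 1\{A_t=a\}$.

Given $A_t=a$, the variable $N_t$ is geometric with parameter $q_t(a)$. Thus $\mathbb EN_t\le k$. Whenever $q_t(a)>0$, we also have
$$\mathbb E\hat c_t(a)=c_t(a),\qquad\mathbb E\hat c_t(a)^2\le2/q_t(a).$$
All scores are positive, and any $\theta$ wins in (1) when its own noise variables are large enough. So $q_t(a_\theta(x_t))>0$ for every $\theta$.

Apply (2), together with $\log z\le z-1$ and $e^{-z}\le1-z+z^2/2$ for $z\ge0$:
$$-\eta\sum_t\hat c_t(a_\theta(x_t))-B\le\sum_t\sum_aq_t(a)\Big[-\eta\hat c_t(a)+\frac{\eta^2}2\hat c_t(a)^2\Big].$$
Taking expectations bounds the regret by $B/\eta+\eta kT=2\sqrt{kBT}$. ∎

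For the application, a centered Gumbel variable satisfies $\mathbb Ee^{sG_i(v)}\le e^{2s^2}$ for $0<s\le1/2$. Hence $\mathbb E\max_\Theta G\le(\log N)/s+2ds$. Optimizing $s$, the last statement of Theorem 1 lets the proof above run with $B=O\big(d\sqrt{d\log N}+d\log N\big)$. Since $\log N\le d\log k$, this is $O\big(d^{3/2}\sqrt{\log N\log k}\big)$.

## D Proof of Proposition 1

Let $u_{-1},u_0,\dots,u_T$ be distinct uniformly random points of $\{0,1\}^d$. Let $\alpha_t,\beta_t$ be independent uniform arms, and let $x_t=t$. Set $I_0=0$. Set $I_t=I_{t-1}$ if $\alpha_t=\beta_t$, and $I_t=t$ otherwise.

Say that a parameter *backs* an arm if it predicts reward $1$ for that arm and $0$ for the other. On context $t$:

- $u_{I_{t-1}}$ backs $\alpha_t$, and $u_t$ backs the other arm;
- every $u_j$ with $j>t$ backs $\beta_t$;
- all remaining parameters predict $0$ for both arms.

By induction, $u_{I_t}$ backs $\beta_s$ on every context $s\le t$. Take $\theta^*=u_{I_T}$.

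The solver returns the maximizing $u_j$ of smallest index. It is exact, because every point outside the list behaves like $u_{-1}$. In round $t$ it never returns $u_j$ with $j>t$, since that point agrees with $u_{I_t}$ on all contexts seen.

Consider a modified game in which evaluations in round $t$ outside $\{u_{-1},\dots,u_t\}$ return zeros. There, the learner's view before acting in round $t$ is determined by its own randomness and by $(u_{\le t},\alpha_{\le t},\beta_{<t})$. So it misses $\beta_t$ with probability $1/2$.

In the modified game, each evaluation in round $t$ hits $\{u_j:j>t\}$ with probability at most $T/(2^d-T-2)\le2T2^{-d}$. The two games agree until such a hit. The average regret over the construction is therefore at least $T(1/2-2qT2^{-d})$, and some realization attains this bound. ∎

## E Proof of Theorem 4

We hide a large Hamming ball behind a small scattered set. That linear optimization reveals the size of a set only coarsely goes back to Barvinok and Samorodnitsky (2001).

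Let $\rho=\lfloor d/1024\rfloor$ and $\varepsilon=2^{-8\rho}$. Halfspaces cut out at most $2^{d^2}$ subsets of the cube. By a union bound over a random choice, some set $W$ of at most $d^2/\varepsilon$ points meets every halfspace of uniform measure greater than $\varepsilon$. Fix such a $W$.

Let $z$ be uniform on the cube, let $\mathcal B$ be the Hamming ball of radius $\rho$ around $z$, and set $S=W\cup\mathcal B$. Then $2^{10\rho}\le(d/\rho)^\rho\le|\mathcal B|\le2^{d/2}$, so
$$\Pi(\mathcal B)\ge1-d^22^{-2\rho}.$$

Fix an exact oracle for $W$. The oracle for $S$ repeats its answer whenever that answer is still optimal. We claim that any fixed query has the same answer for $S$ and $W$, except with probability $2^{-\Omega(d)}$ over $z$.

For an evaluation, or a query with $\beta\le0$, the answer changes only if one fixed point lies in $\mathcal B$. This has probability at most $2^{-d/2}$.

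For $\beta>0$, the answer changes only if $\mathcal B$ meets
$$U=\{\theta:\langle\sigma,\theta\rangle>\max_{w\in W}\langle\sigma,w\rangle\}.$$
This halfspace misses $W$, so its measure is at most $\varepsilon$.

Let $I$ index the $4\rho$ largest values of $|\sigma_i|$. Obtain $z^+$ from $z$ by setting $z_i^+=\mathbf 1\{\sigma_i>0\}$ for $i\in I$. By Hoeffding's inequality, $z$ and $z^+$ differ in at least $\rho$ places, except with probability $e^{-\rho/2}$. In that case the $\rho$ most profitable flips of $z$ can be taken inside $I$, so $\max_{\mathcal B}\langle\sigma,\cdot\rangle\le\langle\sigma,z^+\rangle$.

Since $z^+$ is uniform on a subcube of measure $2^{-4\rho}$, we have $\mathbb P(z^+\in U)\le2^{4\rho}\varepsilon=2^{-4\rho}$. This proves the claim.

Now run the algorithm against $W$. Its queries and output are independent of $z$. For small $c$, a union bound shows that with probability at least $1-2^{-2cd}$ the run against $S$ is identical and its output lies outside $\mathcal B$. So $Q(\mathcal B)\le2^{-2cd}$ for some $z$. Comparing with $\Pi(\mathcal B)$ proves the theorem. ∎

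## F Proof of Theorem 5

The construction uses the very small slack of random knapsack problems, a phenomenon studied by Lueker (1982).

Let $n=\lfloor d/\log_2d\rfloor$ and $\delta=20(\log n)/n$. Let $J$ be the largest integer with $2^{J+2}\delta\le1/10$. Form groups $0,\dots,J$ of $n$ coordinates each. Give weight $2^j$ to the coordinates in group $j$, and weight $0$ to those left over.

Let $s(\theta)$ be the total weight of the coordinates set to $1$. Its maximum is $w=n(2^{J+1}-1)=\Omega(d^2/\log^3d)$. The scores are the indicators of
$$S_\tau=\{\theta:s(\theta)\ge\tau\},\qquad\tau=\lceil0.6w\rceil,\dots,w,$$
in increasing order of $\tau$. All equal $1$ at the all-ones vector.

After the score $\mathbf 1_{S_\tau}$, the draw (1) minimizes $\sum_i\gamma_i\theta_i$ over $S_\tau$, at any temperature. The costs $\gamma_i=G_i(0)-G_i(1)$ are independent standard logistic variables. Their density is at least $0.19$ on $[0,1]$, and $\mathbb P(\gamma_i\le1/10)<0.53$. For large $d$, with probability at least $1/2$, every group has both of these properties:

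- every interval of length $\delta$ in $[0,1]$ contains one of its costs;
- at most $0.55n$ of its costs are at most $1/10$.

On this event the minimizer has $s(\theta)=\tau$. Suppose instead that $s(\theta)>\tau$. We show by induction that every selected coordinate in group $j$ costs at most $b_j=4(2^j-1)\delta$.

For $j=0$, a selected coordinate of positive cost could be dropped, which would lower the cost. Now assume the claim for $j<J$. Group $j$ has two unselected coordinates with costs in $(b_j,b_j+2\delta]$. Exchanging a selected coordinate of group $j+1$ for these two preserves $s$. By optimality, that coordinate costs at most $2b_j+4\delta=b_{j+1}$.

Every $b_j$ is at most $1/10$, so $s(\theta)\le0.55w<\tau$. This is a contradiction.

Thus the draw lies in $S_{\tau+1}$ with probability at most $1/2$. Each of the $\Omega(w)$ scores after the first contributes at most $-\log2$ to the sum, and the first contributes at most $0$. ∎
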